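\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\bG}{\mathbf{\Gamma}}
\newcommand{\bb}{{\bm{\beta}}}
\newcommand{\be}{{\bm{\eta}}}
\newcommand{\bx}{{\bm{\xi}}}
\newcommand{\bo}{{\bm{\omega}}}
\newcommand{\bl}{{\bm{\lambda}}}
\newcommand{\diag}{\operatorname{diag}}
\allowdisplaybreaks[1]

\title{Minimax Rerandomization at Every Acceptance Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

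\begin{document}
\maketitle

\begin{abstract}
{\em Rerandomization redraws a treatment assignment until it passes a balance criterion, and the
criterion must usually be chosen before anyone knows how the covariates predict the outcome. Schindl
and Branson showed that the Euclidean distance has minimax regret among quadratic criteria, in the
limit where the acceptance probability $\alpha$ tends to zero and the covariance $\bS$ of the $d$
covariate mean differences is held fixed. We solve their minimax problem for every $\alpha$, $d$ and
$\bS$, and over all balance criteria. The solution is unique. It is a quadratic form that equalizes
the regret of the leading principal components and ignores the others. We then give an explicit
criterion, built by soft-thresholding the eigenvalues of $\bS$ and calibrating at most two scalars,
whose regret is at most $1.31$ times the minimax regret for all $d$, $\bS$ and $\alpha\le0.1$. For
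bounded condition numbers this ratio tends to one as $\alpha\to0$, uniformly in $d$. The Euclidean
distance has neither property: its worst-case ratio is of exact order $\sqrt d$ at every
$\alpha\le0.1$. The proofs rest on a formula that gives the covariance after any quadratic form
rerandomization to within a factor of $1.3$.}
\end{abstract}

\section{Introduction}

A completely randomized experiment balances covariates on average, but the one assignment that is
drawn may be badly imbalanced. Rerandomization guards against this by discarding assignments until
one is acceptable. \citet{morgan} formalized the procedure with the Mahalanobis distance, and
\citet{ldr} obtained its large-sample theory. The acceptance probability $\alpha$ acts as a budget,
since about $1/\alpha$ draws are needed for each accepted assignment. The balance criterion decides
how this budget is divided among directions in covariate space. Ridge Rerandomization \citep{ridge}
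and PCA Rerandomization \citep{pca}, for instance, spend more of it on the leading principal
components.

The best division depends on the vector $\bb$ of coefficients linking outcomes to covariates. Optimal
criteria are available when there is information about $\bb$ \citep{liu,lu,han}. For the common case
where there is none, \citet{sb} proposed minimizing the worst-case regret: the largest excess
variance, over a ball of values of $\bb$, relative to an oracle who knows $\bb$. Their Theorem~6
shows that the Euclidean distance solves this problem among quadratic forms as $\alpha\to0$. The
argument keeps the leading term of an expansion in $\alpha^{2/d}$, where the number of covariates $d$
and their covariance are fixed. This quantity is rarely small. With $\alpha=0.01$, it is about $0.64$
for the $21$ covariates of their application and about $0.96$ for the $250$ covariates of their
largest simulation.

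We remove both the limit in $\alpha$ and the restriction to quadratic forms. First, we show that the
covariance after any quadratic form rerandomization is given, to within a factor of $1.3$, by a
closed formula involving a single scalar (Theorem~\ref{thm:cov}). Second, we characterize the exact
minimax criterion among all criteria with acceptance probability $\alpha$ and prove that it is unique
(Theorem~\ref{thm:exact}). The theorem of \citet{sb} follows by letting $\alpha\to0$. Third, we
construct an explicit criterion, Water-Filling Rerandomization, whose regret is within a factor
\[
\min\Big\{1.31,\ 1+\frac{7\log(4K)}{\log(1/\alpha)}\Big\}
\]
of the minimax regret, where $K$ is the condition number of the covariance matrix
(Theorem~\ref{thm:wf}). The dimension does not appear in this bound. Fourth, we show that the
corresponding worst-case factor for the Euclidean distance lies between $\sqrt d/4$ and
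$1+1.12\sqrt d$, however small $\alpha$ is (Theorem~\ref{thm:euc}). The optimality of the Euclidean
distance is therefore not uniform over covariance matrices, and the new criterion can improve on it
by a factor of order $\sqrt d$.

Two restrictions should be kept in mind. Like \citet{sb}, we compare designs through the limiting
distribution of the estimator as the sample size grows with $d$ fixed. Uniformity in $d$ is a
statement about these limiting variances; we do not study how fast $d$ may grow with the sample size,
for which see \citet{wangli}. Also, the numerical bounds on regret assume $\alpha\le0.1$. The exact
solution, and all of our results on worst-case variance, hold for every $\alpha\in(0,1)$.

Section~\ref{sec:notation} sets up the problem and Section~\ref{sec:review} describes earlier
results. Section~\ref{sec:main} presents our theorems, and Section~\ref{sec:disc} discusses their
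consequences. Proofs are collected in the supplementary material.

\section{Notation}\label{sec:notation}

Consider $n$ units with fixed potential outcomes and $d\ge2$ fixed covariates. Let $\tau$ be the
average treatment effect, $\widehat\tau$ the difference-in-means estimator, and
$\widehat{\bm\tau}_{\mathbf X}$ the vector of covariate mean differences between the two arms. We
assume the usual finite-population conditions \citep[Condition~1]{sb}: the treated fraction has a
limit in $(0,1)$, the variances and covariances of the outcomes and covariates converge, and their
largest squared deviations from the mean are $o(n)$. Under complete randomization,
$\sqrt n(\widehat\tau-\tau,\widehat{\bm\tau}_{\mathbf X})$ then converges in distribution to
$(\varepsilon+\bb^T\bx,\bx)$, where $\bx\sim\mathcal N(\mathbf 0,\bS)$ and $\varepsilon$ is an
independent centered normal variable \citep{ldr}. We assume that $\bS$ is positive definite, write
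$\bS=\bG\mathbf\Lambda\bG^T$ with $\bG$ orthogonal and eigenvalues $\lambda_1\ge\dots\ge\lambda_d$,
and put $\bl=(\lambda_1,\dots,\lambda_d)$ and $K=\lambda_1/\lambda_d$. Thus
$\bx=\bG\mathbf\Lambda^{1/2}\mathbf Z$, where the standardized principal components $Z_1,\dots,Z_d$
are independent standard normal variables.

A \emph{criterion} is an even measurable function $\phi:\mathbb R^d\to[0,1]$, giving the probability
of accepting an assignment as a function of $\sqrt n\widehat{\bm\tau}_{\mathbf X}$. Let $\Phi_\alpha$
be the set of criteria with $\E\phi(\bx)=\alpha$. We identify criteria that agree almost everywhere.
When $\phi$ is an almost everywhere continuous indicator, as all criteria that we construct are, the
limit law of $\sqrt n(\widehat\tau-\tau)$ after rerandomization is that of $\varepsilon+\bb^T\bx$
given $\phi(\bx)=1$ \citep{ldr}. Its variance is
\begin{equation}\label{eq:var}
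\operatorname{Var}(\varepsilon)+\bb^T\bC_\phi\bb,\qquad
\bC_\phi=\alpha^{-1}\E[\bx\bx^T\phi(\bx)].
\end{equation}
We use \eqref{eq:var} to evaluate every $\phi\in\Phi_\alpha$.

Let $v_k=k^{-1}\E[\chi^2_k\mid\chi^2_k\le q_k]$, where $q_k$ is the $\alpha$-quantile of $\chi^2_k$.
This is the variance reduction factor of Mahalanobis Rerandomization with $k$ covariates. An oracle
who knows $\bb$ can reduce the second term of \eqref{eq:var} to $v_1\bb^T\bS\bb$ and no further
\citep[Theorems~1 and~2]{liu}. For $b\in\{0,v_1\}$ define
\[
\RR_b(\phi)=\sup_{\|\bb\|_2\le1}\bb^T(\bC_\phi-b\bS)\bb,\qquad
\rho_b=\inf_{\phi\in\Phi_\alpha}\RR_b(\phi).
\]
We call $\RR_{v_1}$ the \emph{regret}. It is the objective of \citet[Theorem~6]{sb}, divided by the
squared radius of their ball. We call $\RR_0$ the \emph{worst-case variance}; it omits only the term
$\operatorname{Var}(\varepsilon)$, which no criterion affects.

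For a nonzero positive semi-definite $\bA$, the quadratic criterion is $\ind(\bx^T\bA\bx\le a)$, with
$a$ chosen to give acceptance probability $\alpha$. We write $\bC_{\bA}$ and $\RR_b(\bA)$ in this
case. For a nonzero weight vector $\be\in[0,\infty)^d$, let $Q_\be=\sum_j\eta_jZ_j^2$, let $a(\be)$
be its $\alpha$-quantile, and put
\[
\phi_\be=\ind\{Q_\be\le a(\be)\},\qquad
\nu_j(\be)=\E[Z_j^2\mid\phi_\be=1],\qquad
r_j(\be)=\lambda_j\{\nu_j(\be)-b\}.
\]
Then $\phi_\be$ is the quadratic criterion with $\bA=\bG\diag(\eta_j/\lambda_j)\bG^T$. It is
invariant under sign changes of the $Z_j$, so $\bG^T\bC_{\phi_\be}\bG$ is diagonal and
$\RR_b(\phi_\be)=\max_jr_j(\be)$. The Euclidean distance, $\bA=\bI_d$, corresponds to $\be=\bl$.

\section{Review of Optimality Results}\label{sec:review}

\subsection{Euclidean Rerandomization}

Let $\eta_1,\dots,\eta_d$ be the eigenvalues of $\bS^{1/2}\bA\bS^{1/2}$, and let $\mathbf\Omega$ be
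an orthogonal matrix of eigenvectors. Theorem~1 of \citet{sb} states that
\begin{equation}\label{eq:sbcov}
\bC_{\bA}=\bS^{1/2}\mathbf\Omega\,\diag\{\nu_j(\be)\}\,\mathbf\Omega^T\bS^{1/2}.
\end{equation}
To optimize over $\bA$, they use an expansion of \citet{lu}: for fixed positive weights and
$\alpha\to0$, the factor $\nu_j(\be)$ is asymptotic to
$\alpha^{2/d}(\prod_i\eta_i)^{1/d}/\eta_j$ times a constant depending on $d$. The leading term of
$\RR_{v_1}(\bA)$ is then smallest exactly when $\bA\propto\bI_d$, and singular matrices are excluded
because their regret does not tend to zero. This is their Theorem~6, and it is the strongest result
on this minimax problem of which we are aware. It gives no bound on $\RR_{v_1}(\bI_d)/\rho_{v_1}$ at
a given $\alpha$.

\subsection{Criteria that use outcome information}

\citet[Theorem~3]{liu} prove that, under a prior on $\bb$, the quadratic form whose matrix is the
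prior second moment of $\bb$ minimizes the average variance among criteria with the same acceptance
probability. \citet{han} study a related optimization for factorial designs. We use the result of
\citet{liu}, in the form of Lemma~\ref{lem:np}(i) below, as our source of lower bounds. The new work
lies in describing the least favorable prior and finding an explicit substitute for it.

\subsection{Other related work}

\citet{kallus18,kallus21} formulates minimax design as the minimization of a largest eigenvalue over
distributions of assignments, without a constraint on the acceptance probability. Outside
experimental design, \citet{palombi} study the second moments of a normal vector truncated to a ball.
They prove that $\eta_j\nu_j(\be)$ is ordered in the same way as $\eta_j$, and they give bounds in
terms of the radius and the dimension. \citet{mukerjee} prove that the distribution function of
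$Q_\be$ is log-concave and deduce variance and covariance inequalities for the truncated $Z_j^2$.
This log-concavity is also a key input to our Theorem~\ref{thm:cov}.

\section{Minimax Rerandomization}\label{sec:main}

\subsection{The covariance at a fixed acceptance probability}

We need a replacement for the small-$\alpha$ expansion. Let the \emph{slack} $S$ have the
distribution of $a(\be)-Q_\be$ given acceptance, and define
\[
m(\be)=\tfrac12\E S .
\]
This scalar can be computed from the same Monte Carlo draws that are used to find the threshold.

\begin{theorem}\label{thm:cov}
Let $\alpha\in(0,1)$, let $\be\in[0,\infty)^d$ be nonzero, and write $m=m(\be)$. Then
$\nu_j(\be)=g(\eta_j)$ for every $j$, where $g(t)=\E[1-e^{-S/(2t)}]$ and $g(0)=1$. Moreover,
\begin{equation}\label{eq:sandwich}
\frac{m}{m+\eta_j}\ \le\ \nu_j(\be)\ \le\
\min\Big\{\frac{m}{m/2+\eta_j},\ \frac{1.3\,m}{m+\eta_j}\Big\}.
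\end{equation}
In particular, if $\bA\ne\mathbf 0$ is positive semi-definite and $\be$ lists the eigenvalues of
$\bS^{1/2}\bA\bS^{1/2}$, then
\[
(\bS^{-1}+\bA/m)^{-1}\ \preceq\ \bC_{\bA}\ \preceq\ 1.3\,(\bS^{-1}+\bA/m)^{-1}.
\]
\end{theorem}

Up to the factor $1.3$, rerandomization adds $\bA/m$ to the precision matrix of the imbalance. The
small-$\alpha$ expansion corresponds to dropping $\bS^{-1}$ from this sum, which is accurate only
when $m$ is small compared with every $\eta_j$. Under the Euclidean distance, the $j$th principal
component is left with variance close to $m\lambda_j/(m+\lambda_j)$. Part of the budget is thus spent
on components with $\lambda_j\ll m$, although their variance was far below the worst case to begin
with.

\subsection{The exact minimax criterion}

To bring $r_j$ down to a level $\theta>0$, the $j$th component needs the variance reduction factor
\[
y_j(\theta)=\min\{1,\ b+\theta/\lambda_j\}.
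\]
The minimax criterion meets all of these targets exactly, at the lowest feasible level. For $\bo$ in
the probability simplex of $\mathbb R^d$, put
$B(\bo)=\sum_j\omega_j\,r_j(\omega_1\lambda_1,\dots,\omega_d\lambda_d)$.

\begin{theorem}\label{thm:exact}
Let $\alpha\in(0,1)$ and $b\in\{0,v_1\}$.
\begin{enumerate}
\item[(i)] The function $B$ is concave and has a unique maximizer $\bo^*$. The quadratic criterion
with matrix $\bG\diag(\bo^*)\bG^T$ is the unique minimizer of $\RR_b$ over $\Phi_\alpha$, and
\[
\rho_b=B(\bo^*)\ \ge\ \max_{1\le k\le d}\lambda_k(v_k-b)>0 .
\]
\item[(ii)] A criterion $\phi_\be$ is this minimizer if and only if, for some $\theta>0$,
$\nu_j(\be)=y_j(\theta)$ for all $j$. In that case $\theta=\rho_b$.
\item[(iii)] Scale the minimax weights $\be^*$ so that $m(\be^*)=1$. Then $\eta_j^*=0$ if and only if
$(1-b)\lambda_j\le\rho_b$, and for every $j$,
\[
\frac1{y_j(\rho_b)}-1\ \le\ \eta^*_j\ \le\ \frac1{y_j(\rho_b)}-\frac12 .
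\]
\end{enumerate}
\end{theorem}

Nothing is lost, then, by restricting attention to quadratic forms. The optimal matrix is often
singular. For example, $v_{10}\approx0.206$ when $\alpha=0.01$, so by (i) and (iii) every component
with $\lambda_j\le\lambda_{10}/5$ receives weight zero. The next result places the Euclidean distance
relative to this solution.

\begin{corollary}\label{cor:euc}
\begin{enumerate}
\item[(i)] Fix $\bS$ and let $\alpha\to0$. For both choices of $b$, $\bo^*\to(1/d,\dots,1/d)$ and
$\RR_b(\bI_d)/\rho_b\to1$.
\item[(ii)] Fix $\alpha\in(0,1)$. The Euclidean distance minimizes the worst-case variance if and
only if $\bS\propto\bI_d$. It does not minimize the regret if $\bS$ has three or more distinct
eigenvalues.
\end{enumerate}
\end{corollary}

Part (i) recovers Theorem~6 of \citet{sb}, with all criteria now admitted as competitors. Part (ii)
shows that their theorem can hold only as a limit statement: for a typical $\bS$ there is no
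$\alpha$, however small, at which the Euclidean distance is exactly minimax.

\subsection{Water-Filling Rerandomization}\label{sec:wf}

Finding $\bo^*$ is a $d$-dimensional optimization problem. Theorem~\ref{thm:exact}(iii) suggests
replacing it by the one-parameter family
\begin{equation}\label{eq:weights}
\eta_j(\theta)=\frac1{y_j(\theta)}-1=\frac{\{(1-b)\lambda_j-\theta\}_+}{\theta+b\lambda_j},
\end{equation}
where $x_+=\max(x,0)$. We define $\be(\theta)$ as follows.
\begin{itemize}
\item For worst-case variance ($b=0$), take $0<\theta<\lambda_1$ and use \eqref{eq:weights} for all
$j$. The resulting matrix is
\begin{equation}\label{eq:wfmatrix}
\bA\propto(\bI_d-\theta\bS^{-1})_+=\bG\diag\{(1-\theta/\lambda_j)_+\}\bG^T .
\end{equation}
\item For regret ($b=v_1$), take $0<\theta<(1-b)\lambda_2$ and use \eqref{eq:weights} for $j\ge2$.
Let $\eta_1(\theta)$ be the unique positive value for which $\nu_1(\be(\theta))=y_1(\theta)$.
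\end{itemize}
The first weight is treated separately for regret because $\nu_1$ can be arbitrarily close to $v_1$.
A relative error bound on $\nu_1$ then says little about $\nu_1-v_1$. In both cases,
\emph{Water-Filling Rerandomization} is the criterion $\phi^{\mathrm{WF}}=\phi_{\be(\theta)}$, where
the level $\theta$ solves
\begin{equation}\label{eq:calib}
m(\be(\theta))=1 .
\end{equation}
The name is borrowed from reverse water-filling in rate--distortion theory \citep[Chapter~10]{cover},
where variances $\lambda_j$ are likewise cut down to $\min(\lambda_j,\theta)$.

\begin{theorem}\label{thm:wf}
Suppose that $b=0$ and $\alpha\in(0,1)$, or that $b=v_1$ and $\alpha\in(0,0.1]$. For every $d$ and
$\bS$, equation \eqref{eq:calib} has a solution, and every solution $\theta$ satisfies
\[
\theta\ \le\ \rho_b\ \le\ \RR_b(\phi^{\mathrm{WF}})\ \le\
\theta\,\min\Big\{1.31,\ 1+\frac{7\log(4K)}{\log(1/\alpha)}\Big\}.
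\]
When $b=0$, the constants $1.31$ and $7$ may be replaced by $1.3$ and $6$.
\end{theorem}

The level $\theta$ is therefore both a tuning parameter and a certified lower bound on what any
criterion can achieve. The second term in the minimum shows that Water-Filling Rerandomization is
asymptotically minimax along every sequence of problems with $\alpha\to0$ and
$\log K=o(\log(1/\alpha))$, whatever the growth of $d$.

The simpler matrix \eqref{eq:wfmatrix} is usually adequate for regret too. We have
$\RR_0-v_1\lambda_1\le\RR_{v_1}\le\RR_0$ and $\rho_0\ge\lambda_2v_2$. For $\alpha\le0.1$,
Lemma~\ref{lem:v} below therefore gives $\rho_{v_1}\ge(1-1.06\,\alpha\lambda_1/\lambda_2)\rho_0$. So
tuning the first weight matters only when $\lambda_1/\lambda_2$ is of order $1/\alpha$ or larger.

Theorem~\ref{thm:wf} also yields the order of the minimax variance in terms of the spectrum alone.

\begin{corollary}\label{cor:value}
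Let $\alpha\in(0,1)$, and let $\theta_0\in(0,\lambda_1)$ be the unique solution of
\[
J(\theta_0)=2\log\frac1\alpha,\qquad
J(\theta)=\sum_{j:\,\lambda_j>\theta}\Big(\log\frac{\lambda_j}\theta-1+\frac\theta{\lambda_j}\Big).
\]
Then $\theta_0\le\rho_0\le13\,\theta_0$.
\end{corollary}

\subsection{The cost of using the Euclidean distance}

Corollary~\ref{cor:euc} leaves open whether the Euclidean distance is at least within a constant
factor of minimax. It is not, and we can determine the order of its worst-case loss.

\begin{theorem}\label{thm:euc}
\begin{enumerate}
\item[(i)] For every $\bS$ and $\alpha\in(0,1)$, $\RR_0(\bI_d)\le\sqrt d\,\rho_0$. If $\alpha\le0.1$,
then also
\[
\RR_{v_1}(\bI_d)\le(1+1.12\sqrt d)\,\rho_{v_1}.
\]
\item[(ii)] For every $d$ and $\alpha\le0.1$, there is an equicorrelation matrix $\bS$ such that
\[
\RR_{v_1}(\bA)\ge\tfrac14\sqrt d\,\rho_{v_1}
\]
for $\bA=\bI_d$ and for every ridge matrix $\bA=(\bS+t\bI_d)^{-1}$, $t\ge0$.
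\item[(iii)] Fix $\alpha\in(0,1)$ and $K>1$, and let $\bl\propto(K,1,\dots,1)$. Then
$\liminf_{d\to\infty}\RR_{v_1}(\bI_d)/\rho_{v_1}\ge K$.
\end{enumerate}
\end{theorem}

The covariates in (ii) are standardized, so the loss is not an artifact of their scale. It arises
because $d-1$ minor components add noise of order $\sqrt d$ to the squared Euclidean distance, and
this noise masks the imbalance in the one component that matters. Part (iii) shows that the
convergence in Corollary~\ref{cor:euc}(i) is not uniform in $d$ even for a bounded condition number.

Table~\ref{tab} summarizes the comparison. For its first row, take $\bl=(\ell,1,\dots,1)$ and let
$\ell\to\infty$. The Mahalanobis distance has regret $\ell(v_d-v_1)$, whereas balancing only the
first component has regret below one.

\begin{table}[ht]
\centering
\begin{tabular}{r|c}
\textit{Criterion} & $\sup_{\bS}\RR_{v_1}/\rho_{v_1}$\\ \hline
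Mahalanobis & $\infty$\\
Ridge, with the best penalty for each $\bS$ & at least $\sqrt d/4$\\
Euclidean & between $\sqrt d/4$ and $1+1.12\sqrt d$\\
Water-Filling & at most $1.31$\\
Criterion of Theorem~\ref{thm:exact} & $1$
\end{tabular}
\caption{Worst-case ratio of regret to minimax regret, for any $d\ge2$ and $\alpha\le0.1$.}
\label{tab}
\end{table}

\section{Discussion and Conclusion}\label{sec:disc}

The minimax criterion combines features of two existing methods. As in PCA Rerandomization, it
discards the components below a cutoff. As in Euclidean Rerandomization, it leaves the remaining
components with comparable risk. The matrix $(\bI_d-\theta\bS^{-1})_+$ captures both features, and
\eqref{eq:calib} ties the cutoff to the acceptance probability, so the number of components need not
be chosen separately. Because the resulting criteria are quadratic forms, the inference procedures
described by \citet{sb} apply to them unchanged. If the plausible values of $\bb$ form an ellipsoid
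$\{\mathbf M\mathbf u:\|\mathbf u\|_2\le1\}$ with $\mathbf M$ invertible, our results apply after
replacing $\bx$ by $\mathbf M^T\bx$.

Several questions remain. We do not claim that $1.31$ is the best constant for Water-Filling
Rerandomization, and the constants in the two halves of Theorem~\ref{thm:euc} do not match. Our
comparisons are also worst-case ones. For a particular $\bb$ another criterion may do better, and the
Euclidean distance is exactly optimal on average under an isotropic prior \citep{liu}. It would be
useful to learn how large the differences are in real experiments.

\appendix
\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\begin{description}
\item Appendix~\ref{app:prelim}: Two preliminary lemmas and a general lower bound on $\rho_b$.
\item Appendix~\ref{app:proofs}: Proofs of the theorems and corollaries, in the order stated.
\end{description}

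\section{Preliminary Results}\label{app:prelim}

For $\phi\in\Phi_\alpha$, write $\nu_j(\phi)=\alpha^{-1}\E[Z_j^2\phi(\bx)]$. Part (i) of the next
lemma is the Neyman--Pearson argument; the inequality is due in this setting to
\citet[Theorem~3]{liu}.

\begin{lemma}\label{lem:np}
Let $\be\in[0,\infty)^d$ be nonzero.
\begin{enumerate}
\item[(i)] For every $\phi\in\Phi_\alpha$, $\sum_j\eta_j\nu_j(\phi)\ge\sum_j\eta_j\nu_j(\be)$, with
equality only if $\phi=\phi_\be$. Also, $\phi_\be=\phi_{\be'}$ only if $\be'\propto\be$.
\item[(ii)] The average of any $k$ of the numbers $\nu_j(\phi)$ is at least $v_k$, and $v_k>v_1$ for
$k\ge2$.
\item[(iii)] The functions $\nu_j(\be)$ and $m(\be)$ are positive and continuous. They are
homogeneous of degrees $0$ and $1$, respectively.
\item[(iv)] If $(\eta_2,\dots,\eta_d)\ne\mathbf 0$ is fixed, then $\nu_1(\be)$ decreases strictly
from $1$ to $v_1$ as $\eta_1$ goes from $0$ to $\infty$.
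\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\E\phi=\E\phi_\be$, the difference of the two sides equals
$\alpha^{-1}\E[\{Q_\be-a(\be)\}(\phi-\phi_\be)]$. The integrand is nonnegative and $Q_\be\ne a(\be)$
almost surely, which gives the inequality and its equality case. Two closed convex sets with nonempty
interior that agree almost everywhere are equal. The set $\{Q_\be\le a(\be)\}$ determines each
$\eta_j/a(\be)$ through its intersection with the $j$th axis, which gives the last claim.

(ii) Apply (i) with weights equal to one on the chosen $k$ coordinates and zero elsewhere. For
$v_k>v_1$, apply the equality case of (i) with $\be=\mathbf e_1$, the first unit vector, and with
$\phi$ the criterion that puts equal weights on the first $k$ coordinates.

(iii) The distribution function of $Q_\be$ is continuous, and strictly increasing on $(0,\infty)$.
Hence $\be_n\to\be$ implies $a(\be_n)\to a(\be)$ and $\phi_{\be_n}\to\phi_\be$ almost surely.
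Dominated convergence gives continuity. Positivity and homogeneity are immediate.

(iv) Let $\be'$ differ from $\be$ only in that $\eta_1'>\eta_1$. The two vectors are not
proportional. Apply (i) to the pairs $(\be,\phi_{\be'})$ and $(\be',\phi_\be)$ and add the two strict
inequalities to get $(\eta_1'-\eta_1)\{\nu_1(\be)-\nu_1(\be')\}>0$. At $\eta_1=0$, $Z_1$ is
independent of acceptance. As $\eta_1\to\infty$, $\be/\eta_1\to\mathbf e_1$, so $\nu_1\to v_1$ by
(iii).
\end{proof}

The diagonal entries of $\bG^T(\bC_\phi-b\bS)\bG$ are $\lambda_j\{\nu_j(\phi)-b\}$, and each is at
most $\RR_b(\phi)$. Given $\be$, let $\bo$ be the probability vector with
$\omega_j\propto\eta_j/\lambda_j$. By Lemma~\ref{lem:np}(i), every $\phi\in\Phi_\alpha$ satisfies
\begin{equation}\label{eq:bayes}
\RR_b(\phi)\ \ge\ \sum_j\omega_j\lambda_j\{\nu_j(\phi)-b\}\ \ge\ \sum_j\omega_jr_j(\be)=B(\bo),
\end{equation}
and the second inequality is strict unless $\phi=\phi_\be$. In particular, for every $\be$,
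\begin{equation}\label{eq:cert}
\min_{j:\,\eta_j>0}r_j(\be)\ \le\ \rho_b\ \le\ \RR_b(\phi_\be)=\max_jr_j(\be).
\end{equation}

\begin{lemma}\label{lem:v}
Let $\alpha\le0.1$ and define $z$ by $\PP(|Z_1|\le z)=\alpha$. Then $z\le1.26\,\alpha$,
$v_1\le0.53\,\alpha^2$ and $v_2\ge\alpha/2$. In particular, $v_1/v_2\le1.06\,\alpha$.
\end{lemma}

\begin{proof}
The density of $|Z_1|$ is decreasing. Hence $z/\alpha$ increases with $\alpha$, and $v_1\le z^2/3$.
At $\alpha=0.1$ we have $z=0.1256\ldots$, which gives the first two bounds. Since $\chi^2_2/2$ is
standard exponential, $v_2=\alpha^{-1}\int_0^\alpha-\log(1-u)\,du\ge\alpha/2$.
\end{proof}

\section{Proofs of the Main Results}\label{app:proofs}

We use Pr\'ekopa's theorem \citep{prekopa}: integrating a log-concave function over some of its
variables gives a log-concave function of the others. Chi-square variables added to a sum are always
independent of its other terms.

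\subsection{Proof of Theorem~\ref{thm:cov}}

\begin{proof}
Write $Q=Q_\be$, $a=a(\be)$ and $F(x)=\PP(Q\le x)$. Multiplying the $\chi^2_1$ density by its
argument gives the $\chi^2_3$ density, as in the calculation of \citet{morgan}. Therefore, for
$\eta_j>0$,
\begin{equation}\label{eq:sizebias}
\alpha\,\nu_j(\be)=\PP(Q+\eta_j\chi_2^2\le a)
=\E\big[\{1-e^{-(a-Q)/(2\eta_j)}\}\ind(Q\le a)\big]=\alpha\,g(\eta_j).
\end{equation}
If $\eta_j=0$, then $\nu_j=1$ and \eqref{eq:sandwich} is trivial. It remains to bound $g(t)$ for
$t>0$.

For the lower bound we use the comparison with an exponential variable that is standard for
distributions with increasing failure rate \citep{barlow}. The function
$(\mathbf z,x)\mapsto e^{-\|\mathbf z\|_2^2/2}\ind(\sum_j\eta_jz_j^2\le x)$ is log-concave, so $F$ is
log-concave. For $s\ge0$ we have $\PP(S>s)=F(a-s)/\alpha$. Hence $\log\PP(S>s)+s/(2m)$ is concave,
vanishes at $s=0$, and equals $-\infty$ for $s\ge a$. It follows that there is $s_0\in[0,a]$ such
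that
\[
D(s)=\PP(S>s)-e^{-s/(2m)}
\]
is nonnegative for $s<s_0$ and nonpositive for $s>s_0$. Also $\int_0^\infty D=\E S-2m=0$. With
$u=1/(2t)$, we have $g(t)=u\int_0^\infty e^{-us}\PP(S>s)\,ds$, and so
\[
g(t)-\frac m{m+t}=u\int_0^\infty e^{-us}D(s)\,ds
=u\int_0^\infty(e^{-us}-e^{-us_0})D(s)\,ds\ \ge\ 0 .
\]

For the upper bounds, Jensen's inequality gives $g(t)\le1-e^{-x}$ with $x=m/t$. The inequality
$1-e^{-x}\le x/(1+x/2)$ is equivalent to $\tanh(x/2)\le x/2$, and it gives the first bound. For the
second, we show that $h(x)=(1+1/x)(1-e^{-x})$ is at most $1.3$. This function tends to $1$ at $0$ and
at $\infty$, and its critical points solve $e^x=1+x+x^2$. Since $(e^x-1-x)/x^2$ is increasing and is
below $1$ at $x=1.78$, any critical point exceeds $1.78$. At such a point
$h(x)=1+(1+x+1/x)^{-1}<1.3$. This proves \eqref{eq:sandwich}.

The matrix inequality follows from \eqref{eq:sbcov}, because
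\[
\bS^{1/2}\mathbf\Omega\,\diag\Big(\frac m{m+\eta_j}\Big)\mathbf\Omega^T\bS^{1/2}
=\bS^{1/2}\big(\bI_d+\bS^{1/2}\bA\bS^{1/2}/m\big)^{-1}\bS^{1/2}=(\bS^{-1}+\bA/m)^{-1}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
(i) We follow the classical method of least favorable priors. By \eqref{eq:bayes}, $B$ is a minimum
of linear functions of $\bo$, so it is concave. It is continuous by Lemma~\ref{lem:np}(iii). Let
$\bo^*$ be any maximizer and put $\eta_j^*=\omega_j^*\lambda_j$. Fix $j$. For $t\in(0,1)$, let
$\bo^t=(1-t)\bo^*+t\mathbf e_j$, with corresponding weights $\be^t$. Applying \eqref{eq:bayes} to
$\bo^*$ and the criterion $\phi_{\be^t}$ gives
\[
B(\bo^*)\ge B(\bo^t)=(1-t)\sum_i\omega_i^*r_i(\be^t)+t\,r_j(\be^t)\ge(1-t)B(\bo^*)+t\,r_j(\be^t).
\]
Thus $r_j(\be^t)\le B(\bo^*)$, and letting $t\to0$ gives $r_j(\be^*)\le B(\bo^*)$. Since $j$ was
arbitrary, $\RR_b(\phi_{\be^*})\le B(\bo^*)$. By \eqref{eq:bayes}, equality holds, and every other
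criterion has $\RR_b(\phi)>B(\bo^*)$. So $\phi_{\be^*}$ is the unique minimizer and
$\rho_b=B(\bo^*)$. Every maximizer of $B$ produces this same criterion, so $\bo^*$ is unique by
Lemma~\ref{lem:np}(i). Finally, Lemma~\ref{lem:np}(ii) gives an index $j\le k$ with
$\nu_j(\be^*)\ge v_k$. Hence $\rho_b\ge\lambda_k(v_k-b)$, which is positive for $k=2$.

(ii) The numbers $r_j(\be^*)$ are at most $\rho_b$, and their $\bo^*$-average equals $\rho_b$. So if
$\eta_j^*>0$, then $\nu_j(\be^*)=b+\rho_b/\lambda_j$, and this is below $1$ because $g(t)<1$ for
$t>0$. If $\eta_j^*=0$, then $\nu_j(\be^*)=1\le b+\rho_b/\lambda_j$. In both cases
$\nu_j(\be^*)=y_j(\rho_b)$. Conversely, suppose that $\nu_j(\be)=y_j(\theta)$ for all $j$. Then
$r_j(\be)\le\theta$ for all $j$, with equality when $\eta_j>0$, since then $y_j(\theta)<1$. Now
\eqref{eq:cert} gives $\RR_b(\phi_\be)=\rho_b=\theta$.

(iii) The two cases in (ii) show that $\eta_j^*=0$ exactly when $b+\rho_b/\lambda_j\ge1$. With $m=1$,
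\eqref{eq:sandwich} gives $(1+\eta_j^*)^{-1}\le y_j(\rho_b)\le(1/2+\eta_j^*)^{-1}$, which rearranges
to the claim.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:euc}}

\begin{proof}
(i) Theorem~\ref{thm:exact}(i) and comparison with the Mahalanobis distance give
$\lambda_2(v_2-b)\le\rho_b\le\lambda_1v_d$. Hence $\rho_b\to0$, and $b/\rho_b\to0$ by
Lemma~\ref{lem:v}. Theorem~\ref{thm:exact}(iii) then gives $\rho_b\eta_j^*/\lambda_j\to1$ for every
$j$, so $\bo^*$ tends to the uniform vector.

For the Euclidean weights, $m=m(\bl)\le a(\bl)/2\to0$. By \eqref{eq:sandwich},
$\lambda_j\nu_j(\bl)/m\to1$ for every $j$. Since $g$ is decreasing, $\nu_2(\bl)\ge\nu_1(\bl)$, and so
$m\ge\lambda_2\nu_2(\bl)\ge\lambda_2v_2$ by \eqref{eq:sandwich} and Lemma~\ref{lem:np}(ii). Thus
$b/m\to0$ and $r_j(\bl)/m\to1$ for every $j$. Now apply \eqref{eq:cert}.

(ii) If $\phi_\bl$ is minimax, then by Theorem~\ref{thm:exact}(ii) the function $t\mapsto tg(t)-bt$
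takes the value $\rho_b$ at every $\lambda_j$. The derivative of $tg(t)$ is $\E[1-(1+X)e^{-X}]$ with
$X=S/(2t)$. This is positive and strictly decreasing in $t$. So $tg(t)-bt$ is strictly concave and
takes each value at most twice. When $b=0$, it is strictly increasing and takes each value at most
once. Conversely, if $\bS\propto\bI_d$, then all $r_j(\bl)$ are equal, and $\phi_\bl$ is minimax by
\eqref{eq:cert}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:wf}}

The bound involving $K$ requires a refinement of \eqref{eq:sandwich}. The main observation is that,
after an exponential change of measure, the condition $m=1$ places the threshold at the mode of a
weighted chi-square density. We bound that density through its variance and its characteristic
function; see \citet{bobkov} for related estimates.

\begin{lemma}\label{lem:rate}
Suppose that $m(\be)=1$. Put $u_j=1/(1+\eta_j)$, $w_j=1-u_j$, $u_{\min}=\min_ju_j$ and
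$\kappa=4+\sum_jw_j^2$. Then
\begin{align}
2\log(1/\alpha)&\le\sum_j\{\log(1/u_j)-w_j\}+\log(6\kappa)-2,\label{eq:L}\\
\frac{\nu_j(\be)}{u_j}-1&\le\frac{6\,u_j\log(e/u_{\min})}{\log(1/\alpha)}\qquad\text{for every }j.
\label{eq:rate}
\end{align}
\end{lemma}

\begin{proof}
Keep the notation $Q$, $a$, $F$ from the proof of Theorem~\ref{thm:cov}. Let
$\zeta=\E e^{-Q/2}=\prod_ju_j^{1/2}$. Under the probability measure with density $e^{-Q/2}/\zeta$,
the $Z_j$ are independent $\mathcal N(0,u_j)$ variables, so $Q$ is distributed as
$\widetilde Q=\sum_jw_jZ_j^2$ is under $\PP$. The $\chi_4^2$ density is $x_+e^{-x/2}/4$. Hence the
density of $\widetilde Q+\chi^2_4$ is
\[
f(x)=\frac{e^{-x/2}}{4\zeta}H(x),\qquad H(x)=\E(x-Q)_+=\int_0^\infty F(x-s)\,ds .
\]
The function $H$ is log-concave by Pr\'ekopa's theorem, and it is continuously differentiable with
$H'=F$. Since $m=1$, we have $H(a)=2\alpha$ and $H'(a)=\alpha$. Thus $f$ is log-concave with
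$f'(a)=0$, so $f$ attains its maximum at $a$. A density bounded by $M$ has variance at least
$1/(12M^2)$, and $f$ has variance $2\kappa$. Therefore
\begin{equation}\label{eq:mode}
\frac{\alpha e^{-a/2}}{2\zeta}=f(a)\ge(24\kappa)^{-1/2}.
\end{equation}
By the definition of $m$ and by \eqref{eq:sandwich}, $a=2+\sum_j\eta_j\nu_j\ge2+\sum_jw_j$. Taking
logarithms in \eqref{eq:mode} now gives \eqref{eq:L}.

Next we show that
\begin{equation}\label{eq:kappa}
\nu_j/u_j-1\le12\,u_j/\kappa .
\end{equation}
By \eqref{eq:sandwich}, the left side is at most $u_j/(2-u_j)\le u_j$, and it vanishes if $\eta_j=0$.
So assume that $\kappa\ge12$ and $\eta_j>0$. Let $f_j$ be the density of
$\widetilde Q+\chi_4^2+w_j\chi_2^2$. It is the convolution of $f$ with an exponential density of mean
$2w_j$, so it is twice continuously differentiable and
\begin{equation}\label{eq:ode}
f=f_j+2w_jf_j' .
\end{equation}
We have $F(x)=H'(x)=2\zeta e^{x/2}(f+2f')(x)$, $1/\eta_j+1=1/w_j$ and $1/\eta_j=u_j/w_j$. Hence
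\eqref{eq:sizebias} gives
\[
\alpha\nu_j=\int_0^\infty F(a-s)\frac{e^{-s/(2\eta_j)}}{2\eta_j}\,ds
=2\zeta e^{a/2}u_j\,(f_j+2f_j')(a).
\]
Divide by $\alpha=2\zeta e^{a/2}f(a)$. Using \eqref{eq:ode}, and then its derivative together with
$f'(a)=0$, we find
\[
\frac{\nu_j}{u_j}-1=\frac{2u_jf_j'(a)}{f(a)}=-\frac{4u_jw_jf_j''(a)}{f(a)} .
\]
Since $1+w^2x\ge(1+x)^{w^2}$ for $w\in[0,1]$ and $x\ge0$, the characteristic function of $f_j$ has
modulus at most $(1+4t^2)^{-1}\prod_i(1+4w_i^2t^2)^{-1/4}\le(1+4t^2)^{-\kappa/4}$. Fourier inversion
and the substitution $1+4t^2=e^x$ give
\begin{align*}
|f_j''(a)|&\le\frac1{2\pi}\int_{\mathbb R}\frac{t^2\,dt}{(1+4t^2)^{\kappa/4}}
=\frac1{16\pi}\int_0^\infty(1-e^{-x})^{1/2}e^{-(\kappa-6)x/4}\,dx\\
&\le\frac1{16\pi}\int_0^\infty x^{1/2}e^{-\kappa x/8}\,dx=\frac{\kappa^{-3/2}}{\sqrt{2\pi}} .
\end{align*}
Together with \eqref{eq:mode}, this yields $\nu_j/u_j-1\le4(12/\pi)^{1/2}u_j/\kappa\le8u_j/\kappa$,
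which proves \eqref{eq:kappa}.

Finally, $\log(1/u_j)-w_j=\sum_{k\ge2}w_j^k/k\le w_j^2\{1/2+\log(1/u_j)\}$, and
$\log(6\kappa)-2\le\kappa/2$. So \eqref{eq:L} implies $2\log(1/\alpha)\le\kappa\log(e/u_{\min})$.
Substituting this into \eqref{eq:kappa} gives \eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wf}]
\emph{Existence.} When $b=v_1$ and $0<\theta<(1-b)\lambda_2$, we have $\eta_2(\theta)>0$ and
$y_1(\theta)\in(v_1,1)$. By Lemma~\ref{lem:np}(iii) and (iv), $\eta_1(\theta)$ is well defined,
positive and continuous in $\theta$. So $\be(\theta)$ is nonzero and continuous for both choices of
$b$. By Lemma~\ref{lem:np}(iii) and compactness, $m(\be)/\|\be\|_2$ is bounded away from $0$ and
$\infty$. By the intermediate value theorem, it suffices to show that $\|\be(\theta)\|_2$ tends to
$\infty$ as $\theta\to0$, and to $0$ at the upper end of the range of $\theta$.

For $b=0$ this is clear from \eqref{eq:weights}. Let $b=v_1$. As $\theta\to0$, we have
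$\eta_j\to1/b-1>0$ for $j\ge2$, and $\nu_1=y_1\to v_1$. A finite limit point of $\eta_1$ would
contradict Lemma~\ref{lem:np}(iv), so $\eta_1\to\infty$. As $\theta\to(1-b)\lambda_2$, we have
$\eta_j\to0$ for $j\ge2$, while $\nu_1=y_1$ stays bounded away from $v_1$. If $\eta_1$ did not tend
to zero, then $\be/\eta_1\to\mathbf e_1$ along a subsequence, which would force $\nu_1\to v_1$. Hence
$\be\to\mathbf 0$.

\emph{The lower bound.} Fix a solution $\theta$ of \eqref{eq:calib} and drop it from the notation.
Put $\delta_j=\nu_j/y_j-1$. For each weight given by \eqref{eq:weights} we have $y_j=1/(1+\eta_j)$,
so \eqref{eq:sandwich} with $m=1$ gives
\begin{equation}\label{eq:delta}
0\le\delta_j\le\min\{0.3,\ y_j/(2-y_j)\}.
\end{equation}
When $b=v_1$, $\delta_1=0$ by construction. If $\eta_j=0$, then $r_j=(1-b)\lambda_j\le\theta$. If
$\eta_j>0$, then $\lambda_j(y_j-b)=\theta$, and so
\begin{equation}\label{eq:rj}
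r_j=\theta\Big(1+\frac{\delta_j}{1-b/y_j}\Big)\ge\theta .
\end{equation}
By \eqref{eq:cert}, $\theta\le\rho_b\le\RR_b(\phi^{\mathrm{WF}})=\max_jr_j$.

\emph{The constant factor.} For $b=0$, \eqref{eq:delta} and \eqref{eq:rj} give $r_j\le1.3\,\theta$.
Let $b=v_1$. Then $r_1=\theta$, so consider $j\ge2$. We have $\nu_j\ge y_j\ge y_1=\nu_1$, and
Lemma~\ref{lem:np}(ii) gives $\nu_j\ge v_2$. Hence $y_j\ge v_2/1.3$, and by Lemma~\ref{lem:v},
\begin{equation}\label{eq:seventh}
b/y_j\le1.3\times0.106<1/7 .
\end{equation}
If $y_j\le0.4$, then $\delta_j\le1/4$, and $\delta_j/(1-b/y_j)\le7/24<0.31$. If $y_j>0.4$, then
$b/y_j\le0.0053/0.4<0.014$, and $\delta_j/(1-b/y_j)\le0.3/0.986<0.31$. Thus $r_j\le1.31\,\theta$.

\emph{The rate.} Use the notation of Lemma~\ref{lem:rate}. Each weight given by \eqref{eq:weights}
has $u_i=y_i\ge y_1$. When $b=v_1$, the first weight has $u_1\ge\nu_1/1.3=y_1/1.3$. Also
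$y_j\le Ky_1$ for all $j$. Hence $e/u_{\min}\le1.3\,eK/y_j\le4K/y_j$. For each weight given by
\eqref{eq:weights}, \eqref{eq:rate} now yields
\[
\delta_j\le\frac{6\,y_j\log(4K/y_j)}{\log(1/\alpha)}\le\frac{6\log(4K)}{\log(1/\alpha)},
\]
because $y\log(4K/y)$ is increasing on $(0,1]$. Insert this into \eqref{eq:rj}. The factor
$1/(1-b/y_j)$ equals $1$ when $b=0$. When $b=v_1$ and $j\ge2$, it is at most $7/6$ by
\eqref{eq:seventh}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:value}}

\begin{proof}
The function $J$ decreases continuously and strictly from $\infty$ to $0$ on $(0,\lambda_1)$, so
$\theta_0$ is well defined. Let $\eta_j=(\lambda_j/\theta_0-1)_+$ and $\phi\in\Phi_\alpha$. Jensen's
inequality, under the probability measure with density $\phi/\alpha$, gives
\[
\exp\Big\{-\tfrac12\sum_j\eta_j\nu_j(\phi)\Big\}\le\alpha^{-1}\E[e^{-Q_\be/2}\phi]
\le\alpha^{-1}\prod_j(1+\eta_j)^{-1/2}.
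\]
Therefore
\[
\RR_0(\phi)\sum_j\frac{\eta_j}{\lambda_j}\ge\sum_j\eta_j\nu_j(\phi)
\ge\sum_j\log(1+\eta_j)-J(\theta_0)=\theta_0\sum_j\frac{\eta_j}{\lambda_j},
\]
which proves that $\rho_0\ge\theta_0$.

For the upper bound, let $\theta$ solve \eqref{eq:calib} with $b=0$, and let $k\ge1$ be the number of
eigenvalues above $\theta$. Then $\kappa\le k+4$, and \eqref{eq:L} gives
\[
J(\theta_0)\le J(\theta)+\log(6k+24)-2\le J(\theta)+k(\log10-0.9)\le J(\theta/10).
\]
The middle inequality reads $\log3\le1.1$ when $k=1$, and its right side grows faster in $k$ than its
left side. The last holds because each of the $k$ terms of $J(\theta)$ increases by at least
$\log10-0.9$ when $\theta$ is divided by $10$, and any new terms are nonnegative. Hence
$\theta\le10\,\theta_0$, and $\rho_0\le1.3\,\theta\le13\,\theta_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:euc}}

\begin{proof}
(i) Write $R=\RR_b(\bI_d)$, $\rho=\rho_b$ and $m=m(\bl)$. Let $c_j=\lambda_j\nu_j(\bl)$ and
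$c_j^*=\lambda_jy_j(\rho)$ be the variances of the $j$th principal component under the Euclidean and
minimax criteria. By \eqref{eq:sandwich}, $c_j\le m$ for all $j$, so $R\le m$. Since also
$c_j^*\le\lambda_j$, the lower bound in \eqref{eq:sandwich} gives $c_j\ge Rc_j^*/(R+c_j^*)$. That is,
\begin{equation}\label{eq:waste}
c_j^*-c_j\le\frac{(c_j^*)^2}{R+c_j^*},
\end{equation}
and the right side is increasing in $c_j^*$. Lemma~\ref{lem:np}(i) with $\be=\bl$ gives
$\sum_jc_j\le\sum_jc_j^*$. Choose $k$ with $R=c_k-b\lambda_k$. Since $c_k^*-b\lambda_k\le\rho$,
\begin{equation}\label{eq:trade}
R-\rho\le c_k-c_k^*\le\sum_{j\ne k}(c_j^*-c_j).
\end{equation}
If $b=0$, then $c_j^*\le\rho$ for all $j$. So $R-\rho\le(d-1)\rho^2/(R+\rho)$, which is
$R^2\le d\rho^2$.

Now let $b=v_1$ and $\alpha\le0.1$. For $j\ge2$ we have $y_j(\rho)\ge y_1(\rho)$, so
$y_j(\rho)\ge v_2$ by Theorem~\ref{thm:exact}(ii) and Lemma~\ref{lem:np}(ii). Hence
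$c_j^*\le\rho+v_1\lambda_j\le\rho+0.106\,c_j^*$, which gives $c_j^*\le\gamma\rho$ with $\gamma=1.12$.
For $j=1$ we have $c_1^*-c_1\le\rho$, because $c_1\ge v_1\lambda_1$. By \eqref{eq:waste} and
\eqref{eq:trade}, the ratio $x=R/\rho$ satisfies $x-2\le(d-1)\gamma^2/(x+1)$. Thus
\[
(x-\tfrac12)^2\le\tfrac94+(d-1)\gamma^2\le1+d\gamma^2\le(\tfrac12+\gamma\sqrt d)^2,
\]
and $x\le1+\gamma\sqrt d$.

(ii) The claim is trivial for $d\le16$, so let $d\ge17$. Take $\bl=(\ell,1,\dots,1)$ with $\ell>1$.
Up to a scale factor, which does not affect the claim, this is the spectrum of the equicorrelation
matrix with correlation $(\ell-1)/(\ell+d-1)$. The criterion $\phi_{\mathbf e_1}$ has $r_1=0$ and
$r_j=1-v_1$ for $j\ge2$. Hence
\begin{equation}\label{eq:spike}
\rho_{v_1}\le1-v_1 .
\end{equation}
Let $T=\sum_{j\ge2}Z_j^2$. With $k=(d-3)/2$, the maximum of its density is
$k^ke^{-k}/\{2\Gamma(k+1)\}$. By Stirling's lower bound, this is at most
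$M_d=\{4\pi(d-3)\}^{-1/2}$.

Take $z$ from Lemma~\ref{lem:v}, and set $q=0.85\sqrt{d-3}$ and $\ell=q/z^2$. Put $U=|Z_1|/z$ and
$V=\{a(\bl)-T\}/q$. These variables are independent, and the density of $V$ is at most
$qM_d\le0.24$. The Euclidean criterion accepts when $U^2\le V$, and $\phi_{\mathbf e_1}$ accepts when
$U^2\le1$. Both events have probability $\alpha$, so
\[
r_1(\bl)=\ell\{\nu_1(\bl)-v_1\}
=\frac q\alpha\,\E\big[(U^2-1)\{\ind(U^2\le V)-\ind(U^2\le1)\}\big].
\]
The integrand is nonnegative, so we obtain a lower bound by restricting to $U\le\sqrt3$. Since
$\alpha\le z\sqrt{2/\pi}$ and $z\le0.126$, the density of $U$ on $[0,\sqrt3]$ is at least
$\alpha e^{-3z^2/2}\ge0.976\,\alpha$. Therefore $r_1(\bl)\ge0.976\,q\,\E\psi(V)$, where
\[
\psi(v)=\int_0^{\sqrt3}(u^2-1)\{\ind(u^2\le v)-\ind(u^2\le1)\}\,du
=\begin{cases}\frac23-\big(v^{1/2}-\frac13v^{3/2}\big),&0\le v\le3,\\[2pt]
\frac23,&\text{otherwise.}\end{cases}
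\]
The function $v^{1/2}-v^{3/2}/3$ is nonnegative on $[0,3]$, with integral $0.8\sqrt3$. So
$\E\psi(V)\ge\frac23-0.24\times0.8\sqrt3\ge\frac13$. For $d\ge17$, it follows that
\[
\RR_{v_1}(\bI_d)\ge r_1(\bl)\ge0.276\sqrt{d-3}\ge\tfrac14\sqrt d .
\]
With \eqref{eq:spike}, this proves the claim for $\bA=\bI_d$. A ridge matrix has weights proportional
to $(\ell(1+t)/(\ell+t),1,\dots,1)$, and the first entry is at most $\ell$. By
Lemma~\ref{lem:np}(iv), its value of $r_1$ is at least $r_1(\bl)$.

(iii) Take $\bl=(K,1,\dots,1)$ and $d\ge4$. The density of $Q_\bl=KZ_1^2+T$ is at most $M_d$, so the
slack is a nonnegative variable with density at most $M_d/\alpha$. Its mean is therefore at least
$\alpha/(2M_d)$, and $m(\bl)\to\infty$ as $d\to\infty$. By \eqref{eq:sandwich}, $\nu_1(\bl)\to1$, so
$r_1(\bl)\to K(1-v_1)$. Dividing by the bound \eqref{eq:spike} completes the proof.
\end{proof}

\end{document}
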